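# Bulk Universality for Products and Sums of Large Randomly Rotated Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a Haar unitary matrix and let $A,B$ be uniformly bounded matrices, not necessarily normal, whose $*$-moments converge. We assume that at least one of the two limits satisfies no quadratic equation. We prove that the local eigenvalue correlations of $AUBU^*$ and of $A+UBU^*$ converge to those of the complex Ginibre ensemble wherever a pair of $2\times2$ gap equations has a positive solution. We exclude the origin for products, and an explicit degenerate situation that requires both limits to be normal. No Gaussian component and no two-sided unitary invariance are needed. Under the same conditions the result covers products of any fixed number of independent conjugation-invariant factors. It also covers the open spectral domain of Ginibre-driven matrix diffusion. Edge points are not treated.

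## 1 Introduction

Products of random matrices describe transport in disordered wires, the growth of perturbations in chaotic flows, and other linear evolutions with random coefficients. Their eigenvalues are not determined by those of the factors, and even hermitian factors can produce a complex spectrum.

Gudowska-Nowak, Janik, Jurkiewicz and Nowak [1] studied
$$Y_M=\big(1+\sqrt{t/M}\,X_1\big)\cdots\big(1+\sqrt{t/M}\,X_M\big)$$
for Ginibre or GUE matrices $X_j$, together with the diffusion obtained as $M\to\infty$. They located the two-dimensional islands of eigenvalues through the non-holomorphic solutions of gap equations. They left aside non-Gaussian factors, and noted that the scale of the eigenvalue spacing would need other methods. We treat these two questions together, inside the islands.

Much is now known on the macroscopic scale. The limiting measure of the diffusion was computed in [2, 3], and convergence of the eigenvalues was proved in [4]. Convergence is also known for walks with bi-invariant steps [5], for the single ring model [6], and for polynomials in GUE matrices [7]. Addition and multiplication laws for general non-hermitian matrices were developed in [8, 9, 10].

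On the microscopic scale, Ginibre statistics are known for products of Ginibre matrices [11], for products of i.i.d. matrices under moment matching [12], and for i.i.d. matrices, through a theorem on matrices with a Ginibre summand [13]. Critical points of deformed Ginibre matrices were analyzed in [14]. These proofs use a determinantal structure, a Gaussian summand or independent entries. For Haar randomness, the closest results we know are the optimal local single ring law [15] and sine-kernel universality for hermitian $A+UBU^*$ [16].

We consider
$$Y=AUBU^*\quad\text{(product)},\qquad Y=A+UBU^*\quad\text{(sum)},\tag{1}$$
where $U$ is Haar distributed on $\mathrm U(N)$. We write $\tau=N^{-1}\mathrm{Tr}$, and use the same letter for the limiting trace.

**Assumption A.** The matrices $A,B$ are deterministic, with norms bounded independently of $N$. Their $*$-moments converge to those of elements $a,b$ of a tracial von Neumann algebra. At least one of the triples $1,a,a^2$ and $1,b,b^2$ is linearly independent.

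We take $a,b$ free and put $Y_\infty=ab$ or $a+b$. Its Brown measure is $\pi^{-1}\partial_z\partial_{\bar z}\,\tau\log|Y_\infty-z|^2$, where $|x|^2=x^*x$. Introduce the columns
$$\mathbf a=\begin{pmatrix}1\\ a\end{pmatrix},\qquad \mathbf b_z=\begin{pmatrix}b\\ z\end{pmatrix}\ \text{(product)},\qquad \mathbf b_z=\begin{pmatrix}1\\ z-b\end{pmatrix}\ \text{(sum)}.\tag{2}$$
Let $\langle\cdot\rangle$ be the block trace, which applies $\tau$ to each block. The *gap equations* for positive definite $2\times2$ matrices $h,h'$ are
$$\big\langle\mathbf a(\mathbf a^*h\mathbf a)^{-1}\mathbf a^*\big\rangle=(h+h')^{-1}=\big\langle\mathbf b_z(\mathbf b_z^*h'\mathbf b_z)^{-1}\mathbf b_z^*\big\rangle.\tag{3}$$
They describe the critical points of
$$\Phi_z(h,h')=\tau\log\mathbf a^*h\mathbf a+\tau\log\mathbf b_z^*h'\mathbf b_z-\log\det(h+h').\tag{4}$$

The *bulk* $\mathcal D$ is the set of $z$, with $z\ne0$ for products, such that

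1. equations (3) have a positive definite solution;
2. no hermitian $2\times2$ matrix $t\ne0$ satisfies both $\mathbf a^*t\mathbf a=0$ and $\mathbf b_z^*t\mathbf b_z=0$.

A relation $\mathbf a^*t\mathbf a=0$ makes $a$ an affine function of a unitary or self-adjoint element, and likewise for $b$. Condition 2 is therefore automatic if $a$ or $b$ is non-normal.

**Theorem 1.** *Under Assumption A the set $\mathcal D$ is open. For $z\in\mathcal D$, the value $\varphi(z)$ of (4) at a solution of (3) equals $\tau\log|Y_\infty-z|^2$. The Brown density $\rho=\pi^{-1}\partial_z\partial_{\bar z}\varphi$ is real analytic and strictly positive on $\mathcal D$.*

*Let $z_N\to z_*\in\mathcal D$, and rescale the eigenvalues $\lambda_j$ of $Y$ by $\hat\lambda_j=\sqrt{\pi\rho(z_*)N}\,(\lambda_j-z_N)$. For every $k\ge1$ and $\chi\in C_c(\mathbb C^k)$,*
$$\mathbb E\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\chi(\hat\lambda_{j_1},\dots,\hat\lambda_{j_k})\longrightarrow\int\chi(\zeta)\det\Big[\tfrac1\pi e^{\zeta_i\bar\zeta_j-(|\zeta_i|^2+|\zeta_j|^2)/2}\Big]_{i,j=1}^k d^{2k}\zeta.\tag{5}$$

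In [1] the islands are the regions where the off-diagonal entry of the generalized Green's function survives the removal of the regulator. The next result connects this criterion with condition 1.

**Theorem 2.** *Let $a,b$ be free, bounded and non-scalar. For products, suppose that $z\neq0$ and that $a$ or $b$ is invertible. Suppose that $\eta\,\tau\big[(|Y_\infty-z|^2+\eta^2)^{-1}\big]$ stays between two positive constants as $\eta\downarrow0$. Then (3) has a positive definite solution, except possibly when $z$ is the product (respectively sum) of eigenvalues of $a$ and $b$ whose eigenspaces have total trace at least one.*

We start from a partial Schur decomposition, as in [17, 13, 14], and use Zirnbauer's colour-flavour transformation [18, 19]. This leaves two integrals whose exponents are both given by (4), with opposite signs. The main difficulty is to control them away from the saddle point for arbitrary $A$ and $B$.

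Section 2 studies the gap equations. Section 3 derives an exact formula for the correlation functions. Its two integrals are evaluated in Sections 4 and 5, and Section 6 completes the proof of Theorem 1. Section 7 proves Theorem 2 and treats longer products and diffusion. Section 8 is a summary.

## 2 The Gap Equations

Our matrices act on factors of $\mathbb C^2\otimes\mathbb C^k\otimes\mathbb C^N$, with $k$ fixed, and we omit identity factors. We put $n=2k$. On all these spaces $\tau=N^{-1}\mathrm{Tr}$ and $\|X\|_2^2=\tau(X^*X)$. For matrices of fixed size, $\mathrm{tr}$ and $|\cdot|$ denote the trace and the Hilbert–Schmidt norm, and $\mathrm{tr}_2$ is the partial trace over $\mathbb C^2$. Positive constants $c,C$ do not depend on $N$, which is always large.

Multiplication by $\left(\begin{smallmatrix}0&1\\ z&0\end{smallmatrix}\right)$ for products, or by $\left(\begin{smallmatrix}1&0\\ z&-1\end{smallmatrix}\right)$ for sums, exchanges the roles of $a$ and $b$ in (2). The exchange preserves $\mathcal D$, $\varphi$ and the law of the spectrum. We may thus assume that $1,a,a^2$ are independent.

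### A normal form

The following construction applies both to $a,b$ and to $A,B$. Let $h,h'$ solve (3) at $z_0$. Put
$$g=(h+h')^{1/2},\quad p=g^{-1}hg^{-1},\quad q=1-p,$$
$$\alpha=g\mathbf a(\mathbf a^*h\mathbf a)^{-1/2},\qquad\beta=g\mathbf b_{z_0}(\mathbf b_{z_0}^*h'\mathbf b_{z_0})^{-1/2}.$$
Equations (3) become $\langle\alpha\alpha^*\rangle=\langle\beta\beta^*\rangle=1$. Hence $\mathrm{tr}\,p=\tau(\alpha^*p\alpha)=1$, and $pq$ is the scalar $\vartheta=\det p$.

The row $\tilde{\mathbf a}^*=(-A,1)$ annihilates $\mathbf a$. The row $\tilde{\mathbf b}^*=(-z_0,B)$, or $(B-z_0,1)$ for sums, annihilates $\mathbf b_{z_0}$. Multiplying $g^{-1}\tilde{\mathbf a}$ and $g^{-1}\tilde{\mathbf b}$ on the right by positive invertible factors, we get columns $\tilde\alpha,\tilde\beta$ with
$$\alpha^*p\alpha=\tilde\alpha^*q\tilde\alpha=\beta^*q\beta=\tilde\beta^*p\tilde\beta=1,\qquad\tilde\alpha^*\alpha=\tilde\beta^*\beta=0.\tag{6}$$
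The square matrices $(p^{1/2}\alpha,\,q^{1/2}\tilde\alpha)$ and $(q^{1/2}\beta,\,p^{1/2}\tilde\beta)$ are isometries in a finite algebra, so they are unitary. Taking block traces gives
$$\langle\alpha\alpha^*\rangle=\langle\tilde\alpha\tilde\alpha^*\rangle=\langle\beta\beta^*\rangle=\langle\tilde\beta\tilde\beta^*\rangle=1.\tag{7}$$

We have $\mathbf b_z=(1+(z-z_0)e_0)\mathbf b_{z_0}$, where $e_0=\mathrm{diag}(0,1/z_0)$ for products and $e_0=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ for sums. Put $e=ge_0g^{-1}$. For $Z\in M_k$ and $h,h'\in M_n$ define $\gamma(Z)=1+e\otimes(Z-z_0)$ and
$$\Psi_Z(h,h')=\tau\log\alpha^*h\alpha+\tau\log\beta^*\gamma(Z)^*h'\gamma(Z)\beta-\log\det(h+h').\tag{8}$$
For $k=1$ this is (4) in the new coordinates, minus its critical value at $z_0$.

Jacobi's identity for complementary minors gives
$$\tau\log\tilde{\mathbf a}^*h^{-1}\tilde{\mathbf a}=\tau\log\mathbf a^*h\mathbf a-\log\det h.\tag{9}$$
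It also holds for $\tilde\alpha,\alpha$; the additive constant is checked at $h=p$. Since $\tilde{\mathbf a}^*U\mathbf b_z=(z-Y)U$, it follows that
$$|\det(z-Y)|^2=e^{N\varphi_N(z_0)}\,|\det\tilde\alpha^*U\gamma(z)\beta|^2,\tag{10}$$
where $\varphi_N$ is the critical value of (4) for $A,B$.

**Lemma 3.** *In the limiting normal form at $z_*\in\mathcal D$, every $t\in M_2$ satisfies*
$$\|\alpha^*t\alpha\|_2+\|\beta^*t\beta\|_2\ge c|t|,\qquad\|\tilde\alpha^*t\alpha\|_2\ge c\,\mathrm{dist}(t,\mathbb C1).$$
*The first bound also holds with $\tilde\alpha$ in place of $\alpha$, or $\tilde\beta$ in place of $\beta$. Moreover $\tilde\beta^*e\beta\ne0$.*

*Proof.* It suffices to identify null spaces. For the first bound and its variants they are closed under adjoints, so we may take $t$ hermitian. The first bound is then condition 2. If $\tilde\alpha^*t\tilde\alpha=0$ and $t\neq0$, then $\mathrm{tr}\,t=0$ by (7), so $t^2$ is a positive scalar. Also $t\tilde\alpha=\alpha s$ with $s$ invertible. Hence $\alpha^*t\alpha=0$. The same applies to $\tilde\beta$.

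Next, $\tilde{\mathbf a}^*t\mathbf a=t_{21}+(t_{22}-t_{11})a-t_{12}a^2$ vanishes only for scalar $t$. Finally, $\tilde{\mathbf b}^*e_0\mathbf b_{z_*}$ equals $b$ or $1$, and $b=0$ would make the last member of (3) singular. ∎

### Stability and a global bound

**Lemma 4.** *A positive solution at $z_*\in\mathcal D$ extends real analytically to a neighbourhood of $z_*$. For large $N$ the equations for $A,B$ have positive solutions there, which converge to it with all derivatives.*

*Proof.* The functions (4) for $A,B$ converge locally with all derivatives. They are invariant under a common scaling of $h,h'$. In the normal form, write
$$h=p+s,\quad h'=q+s',\qquad s=\tfrac12(px+xp)+t,\quad s'=\tfrac12(qx+xq)-t,$$
with $x,t$ hermitian, and fix the scale by $\mathrm{tr}\,x=0$. The Hessian is
$$\mathrm{tr}\,x^2-\|\alpha^*s\alpha\|_2^2-\|\beta^*s'\beta\|_2^2.\tag{11}$$
It is negative definite on $x=0$ by Lemma 3. Unitarity and (7) give
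$$\mathrm{tr}\,px^2=\|\alpha^*px\alpha\|_2^2+\vartheta\|\tilde\alpha^*x\alpha\|_2^2,$$
and similarly for $\beta$. Thus on $t=0$ the Hessian is at least $\vartheta\|\tilde\alpha^*x\alpha\|_2^2\ge c|x|^2$. It is therefore nondegenerate, and the implicit function theorem applies. ∎

In particular $\mathcal D$ is open. From now on we use the normal form of $A,B$ at $z_0=z_N\to z_*$. Lemma 3 holds for it with constants independent of $N$. Let $h(z),h'(z)$ be the nearby critical points of $\Psi_z$, scaled so that $\mathrm{tr}(h+h')=2$. Put
$$f(z)=\varphi_N(z)-\varphi_N(z_0),\qquad\kappa=\partial_z\partial_{\bar z}\varphi(z_*).$$

A *splitting* of $m>0$ is a pair $h,h'\ge0$ with $h+h'=m$. Let $\Omega_Z(m)$ be the maximum of $\Psi_Z$ over splittings. The function being maximized is concave. By (11), when $k=1$ and $(z,m)$ is near $(z_0,1)$, the maximizer is near $(p,q)$.

**Lemma 5.** *For $k=1$, $|z-z_0|\le CN^{-1/2}$ and $\det m=1$,*
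$$\Omega_z(m)\ge f(z)+c\log(1+|m-1|^2)-C/N.$$

*Proof.* First let $z=z_0$. We claim that $\Omega(m^s)\le s\,\Omega(m)$ for $0<s\le1$. The argument resembles the geodesic concavity of Brascamp–Lieb functionals [20].

At a maximizing splitting put $R=(\alpha^*h\alpha)^{-1}$ and $G=\langle\alpha R\alpha^*\rangle$. Define $R',G'$ in the same way from $\beta,h'$. This splitting also maximizes the linear function $\mathrm{tr}\,hG+\mathrm{tr}\,h'G'$, with value $2$. That maximum equals $\mathrm{tr}\,mQ$, where
$$Q=G'+m^{-1/2}\big[m^{1/2}(G-G')m^{1/2}\big]_+m^{-1/2},\qquad Q\ge G,\quad Q\ge G'.$$
By (7) and the operator Jensen inequality [21], $\langle\alpha R^s\alpha^*\rangle\le G^s\le Q^s$. For any splitting $h_1,h_1'$ of $m^s$, the inequality $\log x\le x-1$ gives
$$\tau\log\alpha^*h_1\alpha+s\,\tau\log R\le\mathrm{tr}\,h_1Q^s-1.$$
Add the corresponding inequality for $h_1'$. The Araki–Lieb–Thirring inequality [21] then yields
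$$\Omega(m^s)-s\,\Omega(m)\le\mathrm{tr}\,m^sQ^s-2\le\mathrm{tr}(m^{1/2}Qm^{1/2})^s-2\le0.$$

By (11), $\Omega(m)\ge c|\log m|^2$ near $m=1$. The claim gives $\Omega(m)\ge c|\log m|$ elsewhere. This proves the lemma at $z_0$. For other $z$, apply the argument in the normal form at $z$, whose matrix $g$ differs from ours by $O(N^{-1/2})$. ∎

We also need a *tensor rule*. Perturb the arguments of (8) about $(p,q,z_0)$ by terms $x_\mu\otimes X_\mu$ with $X_\mu\in M_k$, counting $Z-z_0$ and its adjoint among the $X_\mu$. Expansion of the logarithms shows that the Taylor polynomial of degree two is
$$\sum c_\mu\,\mathrm{tr}X_\mu+\sum c_{\mu\nu}\,\mathrm{tr}X_\mu X_\nu,$$
with symmetric coefficients independent of $k$. Likewise, the linearized gap equations are those for $k=1$ with matrices substituted for scalars.

## 3 An Exact Formula for the Correlation Functions

For fixed $N$ the eigenvalues depend continuously on $A,B$, uniformly in $U$. After a sufficiently small perturbation we may therefore assume that $A$ and $B$ are invertible and have simple spectra.

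Put $\hat Y=U^*YU$. Let $w^0=(w^0_1,\dots,w^0_k)$ be a basis of a subspace $\mathcal V$. The equations $\hat Yw_i^0=\sum_jZ_{ij}w_j^0$ hold exactly when $\mathbf av^0=U\mathbf b_Zw^0$ for some $v^0$, which is then unique. In the normal form this reads
$$\alpha v=U\gamma(Z)\beta w,\qquad v,w\in\mathbb C^k\otimes\mathbb C^N.\tag{12}$$
We consider only $Z$ with spectrum in a small fixed disc about $z_*$.

For $x\in\mathbb C^n\otimes\mathbb C^N$, define the Gram matrix $Q(x)$ of its $n$ components by $x^*hx=\mathrm{tr}\,hQ(x)$. Put $Q_A=Q(\alpha v)$ and $Q_B=Q(\gamma(Z)\beta w)$. Equation (12) can be solved for $U$ exactly when $Q_A=Q_B$. We denote the common value by $Q$.

Suppose that $Z$ is upper triangular and bounded, and that $t\in M_n$ is hermitian. Then
$$\alpha^*t\alpha\oplus\beta^*\gamma(Z)^*t\gamma(Z)\beta\quad\text{has at least $cN$ singular values}\ \ge c|t|.\tag{13}$$
Indeed, apply Lemma 3 to the $2\times2$ blocks $t_{ij}$ in order of increasing $i+j$. This bounds the $\|\cdot\|_2$ norm below by $c|t|$, while the operator norm is at most $C|t|$.

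Call a solution *regular* if $Q>0$ and $(v,w)\mapsto Q_A-Q_B$ is a submersion there. This does not depend on the basis of $\mathcal V$.

**Lemma 6.** *For almost every $U$, all such solutions are regular.*

*Proof.* We count real dimensions of semialgebraic sets. Using a Schur basis, we may take $Z$ triangular and bounded.

Suppose that $Q$ has rank $r<n$. In an eigenbasis of $A$, with eigenvalues $a_j$, the $N$ coordinate rows of $\mathbf av^0$ have the form $(x_j,a_jx_j)$. They span an $r$-dimensional subspace of $\mathbb C^k\oplus\mathbb C^k$. Since $v^0$ has rank $k$, the map $(x,x')\mapsto x'-sx$ sends this subspace onto $\mathbb C^k$ when $s$ is not an eigenvalue of $A$. It is then onto for all but at most $k$ values of $s$.

For a given subspace, all but $k$ of the rows thus vary in spaces of complex dimension $r-k$. So $v$ ranges over a set of dimension at most $2(r-k)N+O(1)$, and so does $w$. The remaining freedom in $U$ has dimension $(N-r)^2$. The total is $N^2-2(n-r)N+O(1)$.

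If $Q>0$ but the submersion fails, then $(v,w)$ lies in the kernel of a matrix (13) with $t\ne0$. The total dimension is at most $4kN-2cN+(N-n)^2+O(1)$. Both totals are below $N^2$. ∎

Given a regular $(v,w,Z)$, the unitaries satisfying (12) are $U=U_0+JU'J'^*$. Here $U_0$ is a fixed partial isometry of rank $n$, the matrices $J,J'$ are isometries onto the orthogonal complements of its final and initial spaces, and $U'\in\mathrm U(N')$ with $N'=N-n$.

Let $Y'$ be the map induced by $\hat Y$ on $\mathbb C^N/\mathcal V$, and let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Then
$$|\det(z-Y')|=\big|\det\big(\tilde{\mathbf a}^*U\mathbf b_z+U(1-z+\hat Y)P_{\mathcal V}\big)\big|.$$
The second term does not depend on $U'$, because $\mathcal V$ lies in the initial space of $U_0$. Let $z_1,\dots,z_k$ be the eigenvalues of $Z$. As in (10),
$$\mathcal F:=e^{-kN\varphi_N(z_0)}\,\mathbb E_{U'}\prod_i|\det(z_i-Y')|^2=\mathbb E_{U'}\prod_i\big|\det\big(K(z_i)+\tilde\alpha^*JU'J'^*\gamma(z_i)\beta\big)\big|^2,\tag{14}$$
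where $K(z)$ is affine in $z$, with coefficients of bounded rank and bounded norm.

On the regular pairs $(v,w)$ define, by the coarea formula,
$$d\nu_Z=\pi^{-Nn}\Gamma_n(N)\,(\det Q)^{n-N}\,\delta(Q_A-Q_B)\,dv\,dw,\tag{15}$$
where $\Gamma_n(N)=\pi^{n(n-1)/2}\prod_{j=1}^n(N-j)!$. Let $\mathcal W$ be the window $|\tfrac12\mathrm{tr}_2Q-1|\le N^{-1/2}$, and let $\Delta$ be the Vandermonde product.

**Proposition 7.** *In the disc, the $k$-point correlation function of $Y$ is*
$$R_k(z_1,\dots,z_k)=c_{k,N}|\Delta(z)|^2\int dT\int_{\mathcal W}\mathcal F\,d\nu_Z.\tag{16}$$
*Here $Z=\Lambda+T$, with $\Lambda=\mathrm{diag}(z_i)$ and $T$ strictly upper triangular, and $c_{k,N}\sim c_kN^{k^2/2}$ with $c_k>0$. Only $|T|\le C$ contributes.*

*Proof.* At a regular solution, $\mathbf av^0-U\mathbf b_Zw^0$ is a submersion. Indeed, variations of $U$ span the kernel of $dQ$, and variations of $(v,w)$ supply the remaining directions. We may therefore disintegrate the measure
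$$\prod_i|\det(z_i-Y')|^2\ \delta(\mathbf av^0-U\mathbf b_Zw^0)\,dU\,dv^0\,dw^0\,dZ$$
in two ways.

First fix $U$. The derivative of the eigenvector equation with respect to $\mathcal V$ is $1\otimes Y'-Z\otimes1$, so the weight cancels its Jacobian. By Sard's theorem this derivative is invertible at all solutions for almost every $U$. The case $k=1$ shows that the eigenvalues in the disc are simple. What remains is the Haar measure $|\det H|^{-2k}dH$ on the orbit $(Hv,Hw,HZH^{-1})$, $H\in\mathrm{GL}_k$, of each set of $k$ eigenvalues. On every orbit $\mathcal W$ has the same volume, asymptotic to $cN^{-k^2/2}$.

Next fix $(v,w,Z)$. The change from $v^0,w^0$ to the normal form contributes $e^{-kN\varphi_N(z_0)}$. The image of Lebesgue measure under $x\mapsto Q(x)$ has density $\pi^{Nn}\Gamma_n(N)^{-1}(\det Q)^{N-n}$. Averaging over $U$ thus gives $\mathcal F\,d\nu_Z$. The Schur decomposition of $Z$ supplies $|\Delta(z)|^2dT$.

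Finally, $v^0$ is a basis of an invariant subspace of $UBU^*A$ (or of $Y$, for sums), with matrix $Z$. On $\mathcal W$ its Gram matrix is bounded above and below. Hence $Z$ is bounded. ∎

In the next two sections $z_i=z_0+\zeta_i/\sqrt N$, with $\zeta=\mathrm{diag}(\zeta_i)$ bounded, and $\mathfrak f=\sum_if(z_i)$.

## 4 Average over the Remaining Rotations

We use the colour-flavour transformation in the following form. It follows from the fermionic identity of [18, 19] by writing the determinants as Grassmann integrals. For matrices $K,L,R$ of sizes $s\times s$, $s\times nN'$ and $nN'\times s$,
$$\mathbb E|\det(K+L(1_n\otimes U')R)|^2=c_{N'}\int_{M_n}\det\begin{pmatrix}LS^*L^*&-K\\ K^*&R^*SR\end{pmatrix}\frac{d\omega(S)}{\det(1+S^*S)^{N'}}.\tag{17}$$
Here $d\omega=\det(1+S^*S)^{-2n}dS$ is a finite measure, and the normalizing constant satisfies $c_{N'}\sim(N'/\pi)^{n^2}$.

Put $\Pi=JJ^*$, $\Pi'=J'J'^*$, $\gamma=\gamma(\Lambda)$ and $K=\bigoplus K(z_i)$. For (14), the matrix in (17) is
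$$\mathbb M(S)=\begin{pmatrix}\tilde\alpha^*(S^*\otimes\Pi)\tilde\alpha&-K\\ K^*&\beta^*\gamma^*(S\otimes\Pi')\gamma\beta\end{pmatrix}.$$
Let $\mathbb M_0$ be the same matrix with $K=0$ and $\Pi=\Pi'=1$. Put $\sigma=q/\sqrt\vartheta$. Let $r(v,w,Z)$ be the value of $\det\mathbb M/\det\mathbb M_0$ at $S=\sigma$, with the arguments $z_i$ of $K$ and $\gamma$ replaced by $z_0$.

**Proposition 8.** *The function $r$ is bounded, and uniformly in $(v,w,Z)$,*
$$\mathcal F=N^{k^2/2}e^{N\mathfrak f}\big(C_k'\,r\,I(\zeta)+o(1)\big),\qquad I(\zeta)=\int_{\mathrm U(k)}e^{\kappa\,\mathrm{tr}(\zeta u^*\bar\zeta u-\zeta\bar\zeta)}du.$$
*Moreover,*
$$\mathbb E|\det(z_0-Y)|^{2k}=(C_k''+o(1))N^{k^2/2}e^{kN\varphi_N(z_0)}.\tag{18}$$
*The constants $C_k',C_k''$ are nonzero and do not depend on $\zeta$ or on the sequence $z_N\to z_*$.*

*Proof. Step 1: a bound for all $S$.* Put $y=(1+S^*S)^{-1/2}$ and $x=Sy$, so that $x^*x+y^*y=1$. Define
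$$X_A=\begin{pmatrix}\tilde\alpha^*x\\ \alpha^*y\end{pmatrix},\qquad X_B=\begin{pmatrix}\beta^*\gamma^*x\\ \tilde\beta^*\gamma^{-1}y\end{pmatrix}.$$
By (6), the matrices $\Xi_A=(\tilde\alpha,\,p\alpha)$ and $\Xi_B=(\beta,\,p\tilde\beta)$ have bounded inverses and determinants of modulus one. Also
$$X_Ay^{-1}\Xi_A=\begin{pmatrix}\tilde\alpha^*S\tilde\alpha&*\\0&1\end{pmatrix},\qquad X_By^{-1}\gamma\,\Xi_B=\begin{pmatrix}\beta^*\gamma^*S\gamma\beta&*\\0&1\end{pmatrix}.\tag{19}$$
These identities persist when $x,y,S$ are replaced by $x\otimes\Pi$, $y\otimes\Pi+1\otimes(1-\Pi)$ and $S\otimes\Pi$, and likewise with $\Pi'$.

Enlarge the diagonal blocks of $\mathbb M$ to these triangular matrices, taking the adjoint of the first, and pad $K$ with zeros. This leaves the determinant unchanged. Undoing the multiplications in (19) gives
$$|\det\mathbb M|\,\det(1+S^*S)^{-N'}=|\det\gamma|^N|\det X|,$$
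where $X$ differs from $X_A^*\oplus X_B$ by a matrix of bounded rank and norm, uniformly in $S$. Since $X$ is bounded,
$$\log|\det X|^2\le\mathrm{Tr}(XX^*-1)-c\,\mathrm{Tr}(XX^*-1)^2.\tag{20}$$
Replacing $X$ by $X_A^*\oplus X_B$ changes the right side by $O(1)$.

By (7), $\tau(X_A^*X_A)=n$ and
$$\tau(X_B^*X_B)=n+2\,\mathrm{Re}\,\mathrm{tr}\big[(\gamma-1)(xx^*-yy^*)\big]+O(1/N).$$
The blocks of $X_AX_A^*-1$ are $\tilde\alpha^*(xx^*-q)\tilde\alpha$, $\alpha^*(yy^*-p)\alpha$, and $\tilde\alpha^*xy^*\alpha$ with its adjoint. Up to $O(N^{-1/2})$, the diagonal blocks of $X_BX_B^*-1$ are $\beta^*(xx^*-q)\beta$ and $\tilde\beta^*(yy^*-p)\tilde\beta$. By Lemma 3, the last trace in (20) is at least $cNd^2-C$, where
$$d^2=|xx^*-q|^2+|yy^*-p|^2+\mathrm{dist}(xy^*,1\otimes M_k)^2.$$
We have $1+q-p=2q$ and $\mathfrak f=2\,\mathrm{Re}\,\mathrm{tr}[q(\gamma-1)]+O(1/N)$. After absorbing a term $C\sqrt N d$, we obtain
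$$|\det\mathbb M|\,\det(1+S^*S)^{-N'}\le Ce^{N\mathfrak f-cNd^2}.\tag{21}$$
The same bound holds for $\mathbb M_0$, with $N$ in place of $N'$.

If $d$ is small, then $S=xy^*(yy^*)^{-1}=p^{-1}\otimes H+O(d)$ for some $H\in M_k$. The relation $xx^*=Syy^*S^*$ gives $HH^*=\vartheta+O(d)$. Thus $S$ lies within $Cd$ of the manifold $\{\sigma\otimes u:u\in\mathrm U(k)\}$, which has real codimension $7k^2$. By (21), we may restrict the integral to the $R/\sqrt N$-neighbourhood of this manifold. The error is at most $\varepsilon(R)N^{k^2/2}e^{N\mathfrak f}$ for large $N$, where $\varepsilon(R)\to0$ as $R\to\infty$.

*Step 2: the finite-rank factor.* In this neighbourhood $\mathbb M_0^{-1}$ is bounded, and $\mathbb M-\mathbb M_0$ has bounded rank and norm. Hence $\det\mathbb M/\det\mathbb M_0$ is bounded and uniformly Lipschitz in $S$ and in the arguments $z_i$. When all $z_i=z_0$,
$$\mathbb M(\sigma\otimes u)=(u^*\oplus1)\,\mathbb M(\sigma)\,(1\oplus u).$$
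The ratio therefore equals $r+o(1)$.

*Step 3: the Gaussian integral.* Choose $s_1,\dots,s_7$ that complete $i\sigma$ to a real basis of $M_2$. Use the coordinates
$$S=uS_0,\qquad S_0=\sigma+N^{-1/2}\sum_\mu s_\mu\otimes X_\mu,\qquad X_\mu=X_\mu^*\in M_k.$$
By (9), $\det\mathbb M_0\det(1+S^*S)^{-N}=e^{N\Psi}$. Here $\Psi$ is the analytic continuation of $\Psi_\Lambda$ to $h=(S_0^*)^{-1}$ and $h'=S_0$, with $\bar\zeta$ replaced by $\zeta'=u^*\bar\zeta u$. The base point $(\sigma^{-1},\sigma)=(p,q)/\sqrt\vartheta$ is critical.

Thus $N\Psi$ is the linear part of $N\mathfrak f$, plus a quadratic form in $(X_\mu,\zeta,\zeta')$, plus $o(1)$. By (21), the real part of its restriction to the $X_\mu$ is negative definite. The Gaussian integral is a nonzero constant times the exponential of the critical value.

For $k=1$ that value is the quadratic Taylor term of $f$. Indeed, a complex rescaling moves the critical point $(h(z),h'(z))$ into the complexification of our seven-dimensional slice. By the tensor rule, the value for general $k$ is
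$$\tfrac12f_{zz}\,\mathrm{tr}\,\zeta^2+f_{z\bar z}\,\mathrm{tr}\,\zeta\zeta'+\tfrac12f_{\bar z\bar z}\,\mathrm{tr}\,\zeta'^2.$$
This proves the first assertion. The same calculation with $\mathbb M_0$, $N'=N$ and $\zeta=0$ proves (18). ∎

## 5 Integral over the Eigenvectors

We first extend Lemma 5 to several eigenvectors.

**Lemma 9.** *If $|T|\le C$ and $|\tfrac12\mathrm{tr}_2(m^{-1})-1|\le CN^{-1/2}$, then*
$$\Omega_Z(m)\ge\mathfrak f+c\log(1+|m-1|^2+|T|^2)-C/N.$$

*Proof.* Block Cholesky factorization gives $m=R^*\mathrm{diag}(m_i)R$ with $\det m_i=1$. Here $R$ is upper triangular in $2\times2$ blocks, and its diagonal blocks are positive scalars. Put $H=\tfrac12\mathrm{tr}_2R$ and $L=RH^{-1}$. The diagonal blocks of $L$ equal $1$, and its other blocks are traceless. Set
$$\mu^2=\sum_i|m_i-1|^2,\qquad l=|L-1|.$$
The hypothesis says that $HH^*$ agrees with $\tfrac12\mathrm{tr}_2[(L^*\mathrm{diag}(m_i)L)^{-1}]$ up to factors $1+O(N^{-1/2})$. Hence $|m|\le C(1+\mu+l)^C$. When $\mu+l$ is small, it also gives $|H-1|+|m-1|\le C(\mu+l+N^{-1/2})$.

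Splittings $m_i=h_i+h_i'$ induce a splitting of $m$. On it, $\Psi_Z=\tau\log X^*X+\tau\log X'^*X'$, where
$$X=\mathrm{diag}(h_i)^{1/2}L\alpha,\qquad X'=\mathrm{diag}(h_i')^{1/2}L\,\gamma(HZH^{-1})\beta.$$
Both matrices are block upper triangular. Let $P$ be the direct sum of the projections onto the ranges of the $X_{ii}$. Then $\det X^*PX=\prod_i\det X_{ii}^*X_{ii}$, and concavity of $\log\det$ gives
$$\tau\log X^*X\ge\sum_i\tau\log X_{ii}^*X_{ii}+\|X\|^{-2}\|(1-P)X\|_2^2.\tag{22}$$
The same holds for $X'$. Taking optimal splittings of the $m_i$ and using Lemma 5, we get
$$\Omega_Z(m)\ge\mathfrak f+c\log(1+\mu^2)-C/N.\tag{23}$$

Suppose that $\mu+l\le\varepsilon$, with $\varepsilon$ small and fixed. The optimal splittings are then near $(p,q)$. The two discarded terms of (22) add up to at least
$$c\|\tilde\alpha^*L\alpha\|_2^2+c\|\tilde\beta^*\gamma(\Lambda)^{-1}L\,\gamma(HZH^{-1})\beta\|_2^2.$$
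Let $T'$ be the strictly upper part of $HZH^{-1}$. The off-diagonal blocks of $L\gamma(HZH^{-1})$ are $eT'_{ij}+O(l)$. By Lemma 3 the last display is at least $c(l^2+|T'|^2)$.Adding this to (23) proves the lemma when $\mu+l\le\varepsilon$.

For the remaining case we show that, for all $L$,
$$\tau\log\alpha^*L^*pL\alpha\ge c\log(1+l^2).\tag{24}$$
The matrix $M=\alpha^*pL\alpha$ is unitriangular, and $O=\sqrt\vartheta\,\tilde\alpha^*L\alpha$ is strictly upper triangular. The left side of (24) is
$$\tau\log(M^*M+O^*O)=\tau\log(1+E^*E),\qquad E=OM^{-1}.$$
By Lemma 3, each $O_{ij}$ has at least $cN$ singular values of size at least $c|L_{ij}|$. Put $l_d=\max_{0<j-i\le d}|L_{ij}|$ and $l_0=0$. For $j-i\le d$ we have $\|E_{ij}-O_{ij}\|\le C(l_{d-1}+l_{d-1}^k)$. If $s$ is the $\lceil cN\rceil$-th largest singular value of $E$, it follows that
$$l_d\le C(s+l_{d-1}+l_{d-1}^k).$$
By induction $l\le C(s+s^C)$. Since $\tau\log(1+E^*E)\ge c\log(1+s^2)$, this proves (24).

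As $m_i\ge(1+\mu)^{-1}$, there are splittings with $h_i\ge p/(1+\mu)$ and $h_i'\ge q/(1+\mu)$. Using (24) for $X$ and (22) for $X'$, we find
$$\Omega_Z(m)\ge\mathfrak f+c\log(1+l^2)-C\log(1+\mu)-CN^{-1/2}.\tag{25}$$
Now let $\mu+l>\varepsilon$. If $\mu$ is below a sufficiently small constant, use (25). Otherwise use a convex combination of (23) and (25), with a small weight on the latter. In both cases $\Omega_Z(m)\ge\mathfrak f+c\log(1+\mu^2+l^2)$. The bounds on $|m|$ and $|T|$ finish the proof. ∎

**Proposition 10.** *We have $\kappa>0$. The quantities*
$$N^{k(k-1)/2}e^{N\mathfrak f}\int dT\int_{\mathcal W}d\nu_Z,\qquad N^{k(k-1)/2}e^{N\mathfrak f}\int dT\int_{\mathcal W}r\,d\nu_Z$$
*converge, uniformly for bounded $\zeta$, to finite limits independent of $\zeta$ and of the sequence $z_N\to z_*$.*

*Proof. Step 1: Gaussian representation.* Take a splitting $m=h+h'$ with $\Psi_Z$ finite. Let $\mathbb P$ be the Gaussian law of $(v,w)$ with density proportional to $\exp(-N\mathrm{tr}\,hQ_A-N\mathrm{tr}\,h'Q_B)$. Put $D=\sqrt N(Q_A-Q_B)$. Stirling's formula turns (15) into
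$$d\nu_Z=(c+o(1))\,e^{-N\Psi_Z(h,h')}(\det Q)^n\,e^{N(\mathrm{tr}\,mQ-n-\log\det mQ)}\,\delta(D)\,d\mathbb P.\tag{26}$$
The covariance of $\mathbb P$ is at least $c/(N|m|)$. By (13), for hermitian $t$,
$$\big|\mathbb E_{\mathbb P}\,e^{i\,\mathrm{tr}\,tD}\big|\le\Big(1+\frac{c|t|^2}{N|m|^2}\Big)^{-cN}.\tag{27}$$
The bound persists when an imaginary linear term is added to the exponent.

By Fourier inversion, mollifications of $\delta(D)\,d\mathbb P$ therefore converge weakly to a measure of mass at most $C|m|^{n^2}$. The coarea measure in (26) is its restriction to the open set of regular pairs.

*Step 2: tails.* Fix $m$ and choose an optimal splitting. By (26),
$$\nu_Z\big(\mathcal W\cap\{|m^{1/2}Qm^{1/2}-1|\le N^{-1/2}\}\big)\le C|m|^{n^2}e^{-N\Omega_Z(m)}.$$
If this set is nonempty, then $m\ge c$ and Lemma 9 applies. For each $Q$, the matrices $m$ satisfying the condition in braces have volume at least $cN^{-n^2/2}$ for the invariant measure $(\det m)^{-n}dm$.

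Integrate over $m$ and $T$. For large $R$, the region $|Q-1|+|T|\ge R/\sqrt N$ contributes to the first quantity at most
$$CN^{k(k-1)/2+n^2/2}\int_{|m-1|+|T|\ge cR/\sqrt N}\frac{|m|^{n^2}\,dm\,dT}{(1+|m-1|^2+|T|^2)^{cN}}.$$
This tends to zero as $R\to\infty$, uniformly in large $N$.

*Step 3: the central region.* Let $T=\hat T/\sqrt N$ with $\hat T$ bounded. Take $h,h'$ to be the first-order Taylor polynomials of $h(z),h'(z)$ at $z_0$, with $Z,Z^*$ substituted for $z,\bar z$. Put $m=h+h'$. Then $\mathrm{tr}_2(m^{-1})=2+O(1/N)$. By the tensor rule, the means of $Q_A$ and $Q_B$ are $m^{-1}+O(1/N)$.

Criticality and the same rule give
$$N\Psi_Z(h,h')=N\mathfrak f+\kappa|\hat T|^2+o(1).$$
Here we used that $T$ does not contribute to $\mathrm{tr}(Z-z_0)$ or $\mathrm{tr}(Z-z_0)^2$, and contributes $|T|^2$ to $\mathrm{tr}(Z-z_0)(Z-z_0)^*$.

Put $\xi=\sqrt N(Q_A-m^{-1})$. Under $\mathbb P$, the pair $(\xi,D)$ converges to a centred Gaussian pair whose law does not depend on $\zeta$ or $\hat T$. The limit of $D$ is nondegenerate by (13).

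The matrices $1-\Pi$, $1-\Pi'$ and $K(z_0)$ are finite sums of rank-one terms formed from $v$ and $w$. By Sylvester's determinant identity, $r$ is a function of $Z$ and of a finite list $\varpi$ of forms $v_i^*Mv_j$ and $w_i^*M'w_j$. Here $M$ is a bounded matrix built from $A,A^*$ and the normal form, and $M'$ is built from $B,B^*$ in the same way. These forms have variance $O(1/N)$, and their means converge by Assumption A. The function $r$ is continuous near the limit, because $Q$ and the Gram matrix of $w^0$ have invertible limits.

Add to $\varpi$ the entries of the Gram matrix of the gradients of $Q_A-Q_B$. These are also quadratic forms, and the matrix has a positive definite limit by (13).

The joint characteristic function of $(D,\xi,\varpi)$ converges pointwise. When the variables dual to $\xi$ and $\varpi$ are fixed, it obeys (27) for $|t|\ge C$. Integrating over $t$, we see that the law of $(\xi,\varpi)$ under $\delta(D)\,d\mathbb P$ converges weakly. The limit is a positive multiple of a centred Gaussian law for $\xi$, times a point mass for $\varpi$. In particular, irregular pairs have vanishing mass.

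In (26), $(\det Q)^n\to1$ and the last exponential tends to $e^{\mathrm{tr}\,\xi^2/2}$. The window becomes $|\mathrm{tr}_2\xi|\le2$, which has positive limiting mass and a null boundary. Together with Step 2, this shows that the first quantity has a finite limit, equal to a positive multiple of $\int e^{-\kappa|\hat T|^2}d\hat T$. Taking $k=2$ gives $\kappa>0$. The second limit is the first times the limiting value of $r$. ∎

## 6 The Microscopic Limit

The Harish-Chandra–Itzykson–Zuber formula says that $|\Delta(\zeta)|^2I(\zeta)$ is a constant multiple of $\det[\mathcal K(\zeta_i,\zeta_j)]$, where
$$\mathcal K(\zeta,\zeta')=\frac\kappa\pi\,e^{\kappa(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)}.$$
Insert Propositions 8 and 10 into (16). The powers of $N$ add up to $k^2-k(k-1)=k$. Thus, locally uniformly in $\zeta$,
$$N^{-k}R_k\big(z_N+\zeta_1/\sqrt N,\dots,z_N+\zeta_k/\sqrt N\big)\longrightarrow C_k(z_*)\det[\mathcal K(\zeta_i,\zeta_j)].\tag{28}$$
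It remains to prove that $C_k=1$ and to identify $\varphi$.

**Lemma 11.** *Locally uniformly on $\mathcal D$, $N^{-1}\mathbb E\log|\det(z-Y)|^2\to\varphi(z)$.*

*Proof.* As in [22], write $U$ as a product of $N$ independent complex reflections
$$1-\frac{(\mathbf e_j-x)(\mathbf e_j-x)^*}{1-\bar x_j},\qquad j=N,\dots,1,$$
where $\mathbf e_j$ is a basis vector and $x$ is uniform on the unit sphere of $\mathbb C^j$. As a function of one $x$, the determinant $\det(\tilde{\mathbf a}^*U\mathbf b_z)$ is a polynomial of degree at most four in $x,\bar x$, divided by $(1-\bar x_j)^2$.

Let $P$ be a polynomial of degree at most four that is not identically zero on the sphere. Then $\log|P|-\mathbb E\log|P|$ has exponential tails, with absolute constants. To see this, let $\tilde P(x)$ be the mean of $|P|^2$ on the circle $e^{i\theta}x$. The Remez inequality on that circle controls $\log(|P|^2/\tilde P)$. For a Gaussian vector $G$, the value $\tilde P(G/|G|)$ is a ratio of polynomials of degree eight. The Carbery–Wright inequality [23],
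$$\mathbb P\big(|P_1(G)|\le\epsilon\,\mathbb E|P_1(G)|\big)\le Cd\,\epsilon^{1/d},\qquad\deg P_1\le d,$$
and Markov's inequality control the logarithms of both polynomials.

Put $\psi(s)=\log\mathbb E|\det(z-Y)|^{2s}$. The martingale decomposition over the reflections now gives
$$\psi(s)\le s\,\mathbb E\log|\det(z-Y)|^2+CNs^2,\qquad0<s\le c.$$
By (18), $\psi(s)=sN\varphi_N(z)+O(\log N)$ at $s=1,2$. Convexity gives $\psi(s)\ge sN\varphi_N(z)-C\log N$ for $0<s<1$. Taking $s=N^{-1/2}$ proves the lower bound. The upper bound follows from Jensen's inequality at $s=1$. ∎

Since (28) holds along every sequence $z_N\to z_*$, the densities $R_1/N$ converge locally uniformly to $C_1\rho$. On the other hand $R_1=\pi^{-1}\partial_z\partial_{\bar z}\,\mathbb E\log|\det(z-Y)|^2$ as a distribution. Lemma 11 gives $C_1=1$.

For real $\chi\in C_c(\mathbb C)$ put $S_L=L^{-2}\sum_j\chi(\sqrt N(\lambda_j-z_N)/L)$. If $\int\chi=0$, then (28) gives
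$$0\le\lim_{L\to\infty}\lim_{N\to\infty}L^2\,\mathbb ES_L^2=(1-C_2)\frac\kappa\pi\int\chi^2,$$
so $C_2\le1$. If instead $\chi\ge0$ and $\kappa\int\chi=\pi$, then $\lim_L\lim_N\mathbb ES_L^k=C_k$. As $C_2\le1=C_1^2$, the variable $S_L$ tends to $1$ in mean square in this double limit. All its moments remain bounded, so $C_k=1$ for every $k$. This proves (5).

To identify $\varphi$, put $X=\tilde\alpha^*U\beta$. Expand $\det(X^*X+\eta^2)$ into squared minors of $X$, and apply (17) to each with $n=2$, $K=0$ and $N'=N$. The result is
$$\mathbb E\det(X^*X+\eta^2)=c_N\int\frac{\det(\eta+\tilde\alpha^*S^*\tilde\alpha)\det(\eta+\beta^*S\beta)}{\det(1+S^*S)^N}\,d\omega(S).$$
Products of principal minors of unequal sizes integrate to zero on the right, by phase invariance. Adding $\eta$ amounts to replacing $x$ by $x+\eta qy$ in $X_A$ and $X_B$. By (20), the expression is at most $CN^4e^{C\eta N}$ for $\eta\le1$.

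Let $X_\infty$ be the limit of $XU^*$ given by asymptotic freeness. The last bound, Jensen's inequality, (10) and Lemma 11 yield
$$0\le\tau\log(|X_\infty|^2+\eta^2)\le C\eta.$$
Hence $X_\infty$ has Fuglede–Kadison determinant one. This determinant is multiplicative, so the factorization behind (10) gives $\tau\log|Y_\infty-z_*|^2=\varphi(z_*)$. Theorem 1 is proved. ∎

## 7 Products of an Arbitrary Number of Matrices

### Locating the bulk

*Proof of Theorem 2.* For products we may assume that $b$ is invertible. Put $a'=zb^{-1}$, or $a'=z-b$ for sums. Equations (3) are unchanged when $\mathbf b_z$ is replaced by the column with entries $1,a'$. Define
$$V_x(w,t)=t\,\tau\big[(|x-w|^2+t^2)^{-1}\big],\qquad G_x(w,t)=\tau\big[(x-w)(|x-w|^2+t^2)^{-1}\big].$$
Put $V=V_{a-a'}(0,\eta)$ and $G=G_{a-a'}(0,\eta)$. The singular values of $a-a'$ and of $Y_\infty-z$ are comparable, so $V$ stays between two positive constants.

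The subordination theorem of [24], applied to hermitizations as in [10], gives $w_1,w_2\in\mathbb C$ and $t_1,t_2>0$ with
$$V=V_a(w_1,t_1)=V_{a'}(w_2,t_2),\qquad G=G_a(w_1,t_1)=-G_{a'}(w_2,t_2),$$
$$t_1+t_2-\eta=\frac V{V^2+|G|^2},\qquad w_2-w_1=\frac G{V^2+|G|^2}.\tag{29}$$
The lower bound on $V$ keeps $w_i,t_i$ bounded. Pass to a sequence $\eta\to0$ along which they and $V$ converge.

Suppose that $t_1\to0$ while $t_2$ has a positive limit. In the limit $V^2+|G|^2=V/t_2$. With $R=(|a'-w_2|^2+t_2^2)^{-1}$, this is equality in the Cauchy–Schwarz inequalities for $\tau R$ and $\tau((a'-w_2)R)$. It forces $a'$ to be scalar, a contradiction. The same argument applies with the indices exchanged.

Suppose that both $t_i\to0$. Then $|G|\to\infty$, and $w_1,w_2$ have a common limit $w$. For every $\epsilon>0$,
$$|G|\le\epsilon^{-1}+\big(\tau(1_{|a-w_1|\le\epsilon})\,V/t_1\big)^{1/2}.$$
Hence $\limsup t_1|G|^2/V\le\tau(\ker(a-w))$, and similarly for $t_2$ and $a'$. By (29) the two kernel traces sum to at least one. This is the stated exception.

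Otherwise both limits are positive. Substitution of (29), with $\eta=0$, shows that
$$\frac1{t_i}\begin{pmatrix}|w_i|^2+t_i^2&-\bar w_i\\-w_i&1\end{pmatrix},\qquad i=1,2,$$
solve (3). ∎

In symmetric cases (3) can be solved directly. Suppose that $a,b$ have trivial kernels, and have the same $*$-distributions as $-a,-b$ respectively. For $0<\theta<1$ define $s,s'>0$ by
$$\tau\frac s{s+|a|^2}=\tau\frac{s'}{s'+|b|^2}=\theta.$$
In the product case, the matrices $h=\mathrm{diag}(s,1)$ and $h'=s(1-\theta)\theta^{-1}\mathrm{diag}(1,s'/|z|^2)$ solve (3) when $|z|^2=ss'(1-\theta)^2/\theta^2$. Thus condition 1 holds throughout the ring
$$\|a^{-1}\|_2^{-1}\|b^{-1}\|_2^{-1}<|z|<\|a\|_2\|b\|_2.$$

### Random factors

**Corollary 12.** *Fix $M\ge2$. Let $A_1,\dots,A_M$ be independent random matrices whose laws are invariant under unitary conjugation. Suppose that their norms are bounded by a constant with probability tending to one, and that their $*$-moments converge in probability to those of free elements $a_1,\dots,a_M$. For some $j<M$, suppose that $a=a_1\cdots a_j$ and $b=a_{j+1}\cdots a_M$ are not both quadratic. Then at every point of the corresponding set $\mathcal D$, the rescaled eigenvalues of $A_1\cdots A_M$ converge in law to the Ginibre point process.*

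*Proof.* Let $A,B$ be the two partial products. We may replace $B$ by $UBU^*$ with $U$ independent. Every subsequence has a further subsequence along which Assumption A holds almost surely. Apply Theorem 1 conditionally on $A,B$. The Ginibre process is determined by its correlation functions, so the conditional laws converge. ∎

For the products $Y_M$ of the Introduction, take $b$ to be the last factor. It has infinite spectrum, so it is not quadratic. With Ginibre steps it is non-normal, and condition 2 holds at every $z\neq0$.

With GUE steps, condition 2 can fail only if $a/z$ is self-adjoint. Since $\tau(a)=1$, this requires $z$ to be real and $a$ to be self-adjoint. For $M\ge3$ the longest word in the expansion of $a$ is orthogonal to its adjoint and to all shorter words. Hence the only failure is on the real axis for $M=2$. This is the case in which exactly real eigenvalues were observed in [1].

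### Matrix-valued diffusion

Let $Y(t)$ solve $dY=Y\,dX$ with $Y(0)=1$, where the entries of $X$ are independent complex Brownian motions of variance $t/N$.

**Corollary 13.** *For every $t>0$, the rescaled eigenvalues of $Y(t)$ converge in law to the Ginibre point process at every point of*
$$\Sigma_t=\Big\{z\ne0:\ |z-1|^2\,\frac{\log|z|^2}{|z|^2-1}<t\Big\}.$$

*Proof.* The matrix $Y(t)$ is a product of two independent conjugation-invariant copies of $Y(t/2)$. Their $*$-moments and norms converge to those of an invertible free multiplicative Brownian motion [25]. Its Brown measure has a density [2]. It therefore has no eigenvalues, is not quadratic, and has spectrum contained in no circle or line. In particular, condition 2 holds.

For $z\in\Sigma_t$, the Hamilton–Jacobi analysis of [2] shows that $\tau\log(|Y_\infty-z|^2+\eta^2)$ extends analytically from $\eta>0$ through $\eta=0$. The point $(t,z,0)$ is reached by a characteristic that starts at positive $\eta$. Along a characteristic, the square of the $\eta$-derivative changes only by an exponential factor in time [2]. That derivative is thus positive and finite at $\eta=0$. Theorem 2 gives $\Sigma_t\subset\mathcal D$, and Corollary 12 applies. ∎

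## 8 Summary

Under Assumption A and condition 2, and away from the origin for products, a positive solution of the gap equations determines both the macroscopic density and all microscopic correlations. The density is strictly positive there, and the correlations are those of the Ginibre ensemble. The factors may be non-normal or singular, and no rate of convergence is required of them.

The proof uses the nondegeneracy of the saddle point. It gives no information at the boundary of $\mathcal D$, and so it does not settle the conjecture of [1] about the point where the hole opens at $t=4$. It also does not cover the real axis for a product of two hermitian matrices, or pairs of quadratic limits.
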